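# A Short Analysis of Safe Online Convex Optimization with Heavy-Tailed Observation Noises

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2025) proposed two algorithms for online convex optimization under unknown linear constraints, observed through noise with finite $(1+\epsilon)$-th moments. Their main result is that, with high probability, both algorithms are always safe and have regret $O(T^{c_\epsilon})$, where $c_\epsilon=(1+\epsilon)/(1+2\epsilon)$. We give a short proof with the same estimators, confidence radii, sample-size condition and failure probability. One convex combination handles the geometry, and each estimator needs one scalar inequality followed by Markov's inequality. We also correct the centre of the exploration phase, which can be unsafe as printed.

## Introduction

In safe online convex optimization (SOCO), a player chooses actions $x_1,\dots,x_T$ that must all lie in an unknown polytope $\mathcal X$. The player faces convex losses $c_1,\dots,c_T$ and is judged by the regret

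$$R(T)=\sum_{t=1}^T c_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T c_t(x).$$

The SO-PGD algorithm of Chaudhary and Kalathil (2022) learns an inner approximation of $\mathcal X$ from noisy constraint values and then runs online gradient descent (OGD) on it. Yang et al. (2025) adapted it to heavy-tailed noise in two ways: SOMM uses a median of means, and SOTM uses truncation. Their Theorems 2 and 3 bound the regret of these algorithms.

The proofs of those theorems import their main steps from earlier papers. We replace these steps by three direct arguments.

- **Geometry.** The original uses Proposition 2 of Chaudhary and Kalathil (2022), which rests on a lemma of Fereydounian et al. (2020) about shrunk polytopes. We move the comparator a little toward the known safe action.
- **Median of means.** The original truncates the noise within each group, imports several tail estimates from Shao et al. (2018), and applies their boosting lemma. We bound the expectation of one product, which treats all groups at once.
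- **Truncation.** The original bounds a bias term and a variance term and applies Bernstein's inequality for martingales. We observe that hard truncation satisfies an inequality of Catoni's type, which makes all three steps unnecessary.

The only result we quote is the matrix Chernoff bound. It is applied to the player's own bounded exploration vectors and has nothing to do with the noise. With deterministic exploration it is not needed either.

## Related Work

We describe the closest work and the origin of each idea used below. We know of no proof of the two theorems other than the original one.

### Optimization with Safety Constraints

For sub-Gaussian noise, Chaudhary and Kalathil (2022) obtained regret $\tilde O(T^{2/3})$, and we keep their three-part decomposition of the regret. Hutchinson, Chen, and Alizadeh (2024) improved the rate to $\tilde O(\sqrt T)$ with an algorithm that scales optimistic actions toward a safe one. They also bound the cost of tightening the constraints in terms of the slack of that safe action, which is the geometric idea we use. Shrinking a comparator toward an interior point is older; see Flaxman, Kalai, and McMahan (2005). The OGD calculation is due to Zinkevich (2003).

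### Learning with Heavy-tailed Noises

Bubeck, Cesa-Bianchi, and Lugosi (2013) analyzed truncation and the median of means in bandits. The regression estimators studied here, and the elementary bounds (6) and (7), come from Shao et al. (2018). The argument for selecting an estimate by its median distance to the others goes back to Nemirovsky and Yudin (1983) and Hsu and Sabato (2016).

Inequality (8) is the familiar pointwise route to moment bounds of the type proved by von Bahr and Esseen (1965). The exponential method in our proof of Theorem 3 is that of Catoni (2012). It was extended to lower moments by Chen et al. (2020) and to supermartingales by Wang and Ramdas (2022). Our contribution is to apply it to the hard truncation in SOTM, to analyze SOMM through a product, and to assemble a short complete proof.

## Preliminaries

### Notations

Write $[K]=\{1,\dots,K\}$, and let $x(j)$ be the $j$-th coordinate of $x$. The Euclidean and $\ell_p$ norms are $\|\cdot\|$ and $\|\cdot\|_p$, and $\|x\|_V=\|V^{1/2}x\|$. Throughout, $\epsilon\in(0,1]$ and $p=1+\epsilon$. We take $\delta\in(0,1/2)$, since the theorems are vacuous for larger $\delta$. Constants in $O(\cdot)$ do not depend on $T$, $\delta$ or the length of exploration.

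### Problem Setting

The safe set is $\mathcal X=\{x\in\mathbb R^d:\theta^\top x\le b\}$. The vector $b\in\mathbb R^m$ is known, and the columns $\theta_1,\dots,\theta_m$ of $\theta$ are not. After playing $x_t$, the player sees $\nabla c_t(x_t)$ and $y_t=\theta^\top x_t+\omega_t$. The assumptions are those of Yang et al. (2025).

**Assumption 1.** Each $c_t$ is convex, with $\|\nabla c_t\|\le G$ on $\mathcal X$.

**Assumption 2.** We have $\|x\|\le L$ on $\mathcal X$, and $\|\theta_i\|\le L_\theta$ for all $i$.

**Assumption 3.** The player knows a point $x^s$ and its value $b^s=\theta^\top x^s<b$. We write $\Delta=\min_i\,(b(i)-b^s(i))>0$.

**Assumption 4.** For a filtration $(F_t)$ and all $t$ and $i$,

$$\mathrm E[\omega_t(i)\mid F_{t-1}]=0,\qquad \mathrm E[|\omega_t(i)|^p\mid F_{t-1}]\le c,\qquad \mathrm E[|y_t(i)|^p\mid F_{t-1}]\le q.$$

As usual, $x_t$ is $F_{t-1}$-measurable and $y_t$ is $F_t$-measurable.

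### SO-PGD

SO-PGD, SOMM and SOTM share the following template. Fix $\lambda>0$ and $T_0=kN\le T$, and set $\gamma=\Delta/L_\theta$ and $\eta=2L/(G\sqrt T)$.

1. Draw i.i.d. vectors $\zeta_1,\dots,\zeta_N$ with mean zero, covariance $\sigma^2I$ and norm at most $\min\{1,L\}$. For a fixed centre $x^0$, play each $\hat x_n=x^0+\gamma\zeta_n$ for $k$ consecutive rounds. For $h\in[k]$, write $y_n^h$ and $\omega_n^h$ for the observation and the noise in round $(n-1)k+h$.
2. Let $V=\lambda I+\sum_{n=1}^N\hat x_n\hat x_n^\top$. From estimates $\hat\theta_i$ and a deterministic radius $\beta$, form
$$C_i=\{v:\|v-\hat\theta_i\|_V\le\beta\},\qquad \hat{\mathcal X}=\{x: v^\top x\le b(i)\text{ for all }i\in[m],\ v\in C_i\}.$$
3. Start from any $x_{T_0+1}\in\hat{\mathcal X}$ and update $x_{t+1}=\Pi_{\hat{\mathcal X}}(x_t-\eta\nabla c_t(x_t))$, where $\Pi$ is the Euclidean projection.

The set $\hat{\mathcal X}$ is closed and convex, and we will show that it is nonempty on the event of interest.

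The $\zeta_n$ are the player's private randomness: those not yet used are independent of the past and of the current noise. Adding all of them to $F_0$ therefore preserves Assumption 4, and we do so.

**The centre.** Call $x^0$ *admissible* if $\hat x_n\in\mathcal X$ almost surely. The centre $x^0=x^s$ is always admissible, because

$$\theta_i^\top(x^s+\gamma\zeta_n)\le b^s(i)+\gamma L_\theta\le b(i).$$

The earlier papers use $x^0=(1-\gamma)x^s$, which need not be admissible. For example, let $d=1$, $\theta=(1,-1)$ and $b=(10,-9)$, so that $\mathcal X=[9,10]$. With $x^s=9.5$ and $L_\theta=1$ we get $\gamma=1/2$, and every exploration action is at most $5.25$.

An inadmissible centre makes the first action unsafe with a fixed positive probability, so the safety claim is then false for small $\delta$. We treat every admissible centre. This covers the printed rule whenever it is safe, and the corrected rule $x^0=x^s$ on every instance.

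## Main Results

We first reduce the problem to the validity of the radius $\beta$. We then state the two main theorems, numbered as in Yang et al. (2025). All three statements use their sample-size condition

$$N\ge\frac{8L^2}{\gamma^2\sigma^2}\left(\frac{\beta^2}{\Delta^2}+\log\frac d\delta\right).\tag{1}$$

### Revisiting SO-PGD

**Theorem 1.** *Under Assumptions 1–3 and condition (1), run the template with an admissible centre and any estimates satisfying*

$$\mathbb P\big(\|\hat\theta_i-\theta_i\|_V\le\beta\text{ for all }i\in[m]\big)\ge1-\delta.\tag{2}$$

*With probability at least $1-2\delta$, all actions lie in $\mathcal X$ and*

$$R(T)\le2LG\big(T_0+\sqrt T+\rho T\big),\qquad\text{where }\rho=\frac{\sqrt8\,L\beta}{\gamma\sigma\Delta\sqrt N}.\tag{3}$$

**Remark.** The bound in the original analysis has a factor $\sqrt d/C(\theta,b)$ in its last term, with $C(\theta,b)$ left unspecified. In (3) this factor becomes $2L/\Delta$. Since $\Delta=\gamma L_\theta$, no new parameter enters.

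To describe the two estimators, put

$$a_n=V^{-1/2}\hat x_n,\qquad H=N^{1-p/2}.$$

### The Algorithm Based on Median of Means

SOMM takes $k=\lceil24\log(m/\delta)\rceil$ and computes the ridge estimates

$$\hat\theta_{i,h}=V^{-1/2}\sum_{n=1}^Na_n\,y_n^h(i),\qquad h\in[k].$$

Among these, $\hat\theta_i$ is one whose median $\|\cdot\|_V$-distance to the other $k-1$ is smallest. The radius is

$$\beta=3\big(\xi+\sqrt\lambda L_\theta\big),\qquad\text{where }\xi=(12dcH)^{1/p}.$$

**Theorem 2.** *Under Assumptions 1–4 and condition (1), run SOMM with an admissible centre. With probability at least $1-2\delta$, all actions lie in $\mathcal X$ and (3) holds. In particular,*

$$R(T)=O\big(T\,N^{-\epsilon/(1+\epsilon)}+T_0+\sqrt T\big).\tag{4}$$

### The Algorithm Based on Truncated Mean

SOTM takes $k=1$, so $N=T_0$. Let $\ell=\log(2dm/\delta)$ and $\hat q=(qH/\ell)^{1/p}$. The estimate is $\hat\theta_i=V^{-1/2}s_i$, where

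$$s_i(j)=\sum_{n=1}^Na_n(j)\,y_n(i)\,\mathbf 1\{|a_n(j)y_n(i)|\le\hat q\},\qquad j\in[d].$$

The radius is $\beta=4\sqrt d\,\hat q\ell+\sqrt\lambda L_\theta$.

**Theorem 3.** *Under Assumptions 1–4 and condition (1), run SOTM with an admissible centre. With probability at least $1-2\delta$, all actions lie in $\mathcal X$ and (3) holds. In particular,*

$$R(T)=O\big(T\,T_0^{-\epsilon/(1+\epsilon)}(\log(1/\delta))^{\epsilon/(1+\epsilon)}+T_0\big).\tag{5}$$

**Remark.** For both algorithms $\beta^2=o(N)$, so (1) holds once $N$ is large. Taking $T_0\approx T^{c_\epsilon}$ in (4) or (5) gives

$$R(T)=O\big((\log(1/\delta))^{\epsilon/(1+\epsilon)}\,T^{c_\epsilon}\big).$$

Since $\epsilon\le1$, this implies the final bound (13) of Yang et al. (2025).

## Analysis

### Proof of Theorem 1

We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1 with deviation $1/2$). It says that if $A_1,\dots,A_N$ are independent random $d\times d$ matrices with $0\preceq A_n\preceq L^2I$ and $\sum_n\mathrm EA_n\succeq\mu I$, then

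$$\mathbb P\Big(\lambda_{\min}\Big(\sum_nA_n\Big)\le\frac\mu2\Big)\le d\,(2/e)^{\mu/(2L^2)}\le d\,e^{-\mu/(8L^2)}.$$

Take $A_n=\hat x_n\hat x_n^\top$ and $\mu=\gamma^2\sigma^2N$. The hypotheses hold because $\hat x_n\in\mathcal X$ and $\mathrm EA_n=x^0(x^0)^\top+\gamma^2\sigma^2I$. By (1) and (2), with probability at least $1-2\delta$ we have $V\succeq\frac\mu2I$ and $\theta_i\in C_i$ for all $i$. The rest of the proof is deterministic on this event.

Since $\theta_i\in C_i$, we have $\hat{\mathcal X}\subseteq\mathcal X$. Moreover, every $v\in C_i$ satisfies

$$\|v-\theta_i\|\le2\beta\sqrt{2/\mu}=\rho\Delta/L.$$

Let $x^*$ minimize $\sum_tc_t$ over $\mathcal X$. Condition (1) gives $\rho\le1$, so $x'=(1-\rho)x^*+\rho x^s$ lies in $\mathcal X$. For every $v\in C_i$,

$$v^\top x'\le\theta_i^\top x'+\rho\Delta\le(1-\rho)b(i)+\rho\,(b(i)-\Delta)+\rho\Delta=b(i).$$

Hence $x'\in\hat{\mathcal X}$. In particular, OGD is well defined and all actions are safe.

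For $t>T_0$, convexity and the nonexpansiveness of projection give

$$\|x_{t+1}-x'\|^2\le\|x_t-x'\|^2-2\eta\big(c_t(x_t)-c_t(x')\big)+\eta^2G^2.$$

Summing shows that the regret against $x'$ in these rounds is at most $2L^2/\eta+\eta G^2T/2=2LG\sqrt T$.

The losses are $G$-Lipschitz and $\mathcal X$ has diameter at most $2L$. Thus exploration adds at most $2LGT_0$, and replacing $x'$ by $x^*$ adds at most $GT\|x'-x^*\|\le2LG\rho T$. This proves (3). ∎

**Remark.** The Chernoff bound is needed only because the algorithms explore at random. Suppose instead that $x^0=x^s$, that $2d$ divides $N$, and that $\zeta_n$ cycles through the signed coordinate vectors. Then $V\succeq(\gamma^2N/d)I$ always, and the proof applies with $\sigma^2=1/d$. Combined with either proof below, this gives safety and regret $O(T^{c_\epsilon})$ without any quoted result.

### Proof of Theorem 2

By Theorem 1, the task is to prove (2). We begin with two facts that serve both estimators. First, $\sum_na_na_n^\top=I-\lambda V^{-1}\preceq I$, so $\sum_na_n(j)^2\le1$. Hölder's inequality then gives

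$$\sum_{n=1}^N|a_n(j)|^p\le H\qquad\text{for each }j\in[d].\tag{6}$$

Second, let $\bar s_i=\sum_na_n\hat x_n^\top\theta_i=V^{1/2}\theta_i-\lambda V^{-1/2}\theta_i$. Since $V\succeq\lambda I$,

$$\|V^{-1/2}s-\theta_i\|_V\le\|s-\bar s_i\|+\sqrt\lambda L_\theta\qquad\text{for every }s\in\mathbb R^d.\tag{7}$$

**The scalar inequality.** For $f(u)=|u|^p$ and all real $u,z$,

$$f(u+z)\le f(u)+f'(u)z+2|z|^p.\tag{8}$$

Indeed, $f'(u)=p\operatorname{sgn}(u)|u|^\epsilon$ satisfies $|f'(u)-f'(w)|\le2p|u-w|^\epsilon$. For equal signs this follows from the subadditivity of $t\mapsto t^\epsilon$, and for opposite signs from $|u|,|w|\le|u-w|$. Integrating gives (8).

**Most groups are accurate.** Fix $i$. Let $S_t^h$ be the sum of $a_n\omega_n^h(i)$ over those $n$ with $(n-1)k+h\le t$, and define

$$M_t=\prod_{h=1}^k\left(1+\frac{\|S_t^h\|_p^p}{\xi^p}\right),\qquad M_0=1.$$

In round $t=(n-1)k+h$, only the $h$-th factor changes. Apply (8) to each coordinate. The linear terms have conditional mean zero, so

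$$\mathrm E\big[\|S_t^h\|_p^p\mid F_{t-1}\big]\le\|S_{t-1}^h\|_p^p+2c\|a_n\|_p^p.$$

Every factor is at least $1$, and therefore

$$\mathrm E[M_t\mid F_{t-1}]\le M_{t-1}\big(1+2c\|a_n\|_p^p/\xi^p\big).$$

The $a_n$ are $F_0$-measurable, so we may iterate. By (6), $\mathrm EM_{T_0}\le\exp(2ckdH/\xi^p)=e^{k/6}$.

Call group $h$ *bad* if $\|S_{T_0}^h\|>\xi$, and *good* otherwise. Since $\|\cdot\|_p\ge\|\cdot\|$, each bad group contributes a factor of at least $2$ to $M_{T_0}$. By Markov's inequality and $\log2>5/8$,

$$\mathbb P(\text{at least }k/3\text{ groups are bad})\le e^{k/6}\,2^{-k/3}\le e^{-k/24}\le\delta/m.$$

**The selected estimate is accurate.** Suppose that fewer than $k/3$ groups are bad, and measure distances in $\|\cdot\|_V$. Since $\sum_na_ny_n^h(i)-\bar s_i=S_{T_0}^h$, inequality (7) puts every good estimate within $\beta/3$ of $\theta_i$.

As $k\ge3$, a good estimate is within $2\beta/3$ of more than $2k/3-1\ge(k-1)/2$ of the others. Its median distance is thus at most $2\beta/3$, and so is that of $\hat\theta_i$. Hence at least $(k-1)/2\ge k/3$ estimates lie within $2\beta/3$ of $\hat\theta_i$. One of them is good, which gives $\|\hat\theta_i-\theta_i\|_V\le\beta$.

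A union bound over $i$ proves (2). Finally, $H^{1/p}/\sqrt N=N^{-\epsilon/p}$ and $N^{-1/2}\le N^{-\epsilon/p}$. Thus $\rho=O(N^{-\epsilon/p})$, and (3) gives (4). ∎

**Remark.** The $k$ groups are interleaved in time, and under Assumption 4 they need not be independent. A separate success probability of $3/4$ for each group, which is what the original proof establishes, does not by itself give an exponential tail. The product $M_t$ needs no independence.

### Proof of Theorem 3

Again we prove (2). Let $\psi(z)=z\,\mathbf 1\{|z|\le1\}$. For every real $z$,

$$e^{\psi(z)}\le1+z+|z|^p.\tag{9}$$

For $|z|\le1$, this follows from $e^z\le1+z+z^2$. For $|z|>1$, the left side is $1$ and $z+|z|^p\ge0$.

Fix $i$ and $j$. Put $Z_n=a_n(j)y_n(i)/\hat q$ and $\bar Z_n=\mathrm E[Z_n\mid F_{n-1}]=a_n(j)\hat x_n^\top\theta_i/\hat q$, so that

$$W:=\sum_{n=1}^N\big(\psi(Z_n)-\bar Z_n\big)=\frac{s_i(j)-\bar s_i(j)}{\hat q}.$$

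The numbers $v_n=q|a_n(j)|^p/\hat q^{\,p}$ are $F_0$-measurable, and $\sum_nv_n\le\ell$ by (6). By (9) and Assumption 4,

$$\mathrm E\big[e^{\psi(Z_n)-\bar Z_n}\mid F_{n-1}\big]\le e^{-\bar Z_n}(1+\bar Z_n+v_n)\le e^{v_n}.$$

Iterating gives $\mathrm Ee^W\le e^\ell$. Since $\psi$ is odd, the same argument applied to $-Z_n$ gives $\mathrm Ee^{-W}\le e^\ell$. By Markov's inequality,

$$\mathbb P(|W|>2\ell)\le2e^{-\ell}=\frac{\delta}{dm}.$$

A union bound over $i$ and $j$ shows that, with probability at least $1-\delta$, we have $\|s_i-\bar s_i\|\le2\sqrt d\,\hat q\ell$ for all $i$. Together with (7), this proves (2).

Finally, $\hat q\ell/\sqrt{T_0}=q^{1/p}(\ell/T_0)^{\epsilon/p}$, so $\rho=O((\ell/T_0)^{\epsilon/p})$. Since $\ell=O(\log(1/\delta))$ and $2\sqrt T\le T_0+T/T_0$, the bound (3) gives (5). ∎

## Conclusion and Future Work

The guarantees of SOMM and SOTM follow from one convex combination and the scalar inequalities (8) and (9). Heavy tails enter only through the confidence statement (2), so any other estimator can be substituted by checking that statement alone. Our arguments use an exploration design fixed in advance. It would be interesting to find an equally short heavy-tailed analysis for algorithms that keep learning the constraints throughout the game.
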